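# Synthesizing Congruential Input Grammars Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time algorithm that synthesizes a context-free grammar from seed inputs and membership queries, and we prove it exact for all congruential languages. Each such language has a set of valid inputs, of total length polynomial in the size and thickness of its grammar, such that the algorithm is exact on every set of valid inputs containing it. The grammar may be ambiguous, and no equivalence queries are used. Generalized matching parentheses grammars were known to be representable by GLADE. We learn them exactly whenever their parentheses can be recognized from bounded windows, and we show that no such guarantee can hold for all of them.

## 1. Introduction

Bastani, Sharma, Aiken and Liang [5] studied how to recover the input language of a program from some valid inputs (*seeds*) and the ability to run the program (*membership queries*). Their algorithm, GLADE, runs in polynomial time. Its main theoretical result [5, §5.4] says that every generalized matching parentheses grammar can be represented in GLADE's search space. It does not say that the search succeeds. A greedy choice can miss the target, and the heuristic checks can admit invalid strings.

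Exact learning from seeds and membership queries is known for regular [3], parenthesis [20] and simple deterministic [21] languages. Clark [7] learns the *congruential* languages, in which strings derived from the same nonterminal are interchangeable in every context. His algorithm needs equivalence queries, which a program cannot answer.

The obstacle to removing these queries is that seeds create errors as well as correct them. Each seed brings new substrings, and hence new pairs of substrings that may wrongly appear interchangeable. A seed set chosen in advance cannot anticipate the pairs that further seeds will bring. The learner must find the missing checks itself, among exponentially many contexts.

We solve this problem by bootstrapping. The algorithm first builds a draft grammar that is correct on short strings and that additional seeds cannot disturb. This draft suffices to compute all the checks needed for short substrings. Those checks yield an exact grammar, which then supplies the checks for all remaining substrings. Our contributions are:

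- We give a polynomial-time algorithm that learns every congruential language exactly from any valid superset of a polynomial-size seed set (Sections 2–5). It assumes no unambiguity, determinism or knowledge of bracket symbols.
- We show that this class contains all locally delimited generalized matching parentheses languages, and also languages that GLADE cannot represent (Section 5.2).
- We prove that seeds covering every production are not enough, and that the guarantee cannot extend to all generalized matching parentheses grammars (Section 7).

## 2. Problem Formulation

Let $L_*\subseteq\Sigma^*$ be the target language. The learner receives a finite set $E_{\rm in}\subseteq L_*$ and a membership oracle for $L_*$. One query settles the empty string, so we assume that $\epsilon\notin L_*$ and $L_*\ne\emptyset$. For a finite set $E$ of strings, $\|E\|$ is their total length and $\mathrm{Sub}(E)$ is the set of their nonempty substrings. *Least* always refers to the order by length, with ties broken lexicographically.

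A *context* is a pair $(u,v)$ of strings, and its length is $|uv|$. It *separates* $x$ and $y$ if exactly one of $uxv$ and $uyv$ lies in $L_*$. We write $x\equiv y$ if no context separates them. This relation is a congruence for concatenation.

Grammars are in Chomsky normal form, may have several start symbols, and have only nonterminals that derive some string. A string derived from $X$ is a *phrase* of $X$, and $h_X$ denotes the least one. The size $|H|$ of a grammar $H$ is its number of productions. Its *thickness* is $\tau(H)=\max_X|h_X|$. A set $E$ *covers* $H$ if every production occurs in some parse tree of some string in $E$.

**Definition 2.1.** A grammar $H$ is *faithful* if $\mathcal L(H)\subseteq L_*$ and any two phrases of the same nonterminal are congruent. It is *complete up to $n$* if it generates every string in $L_*$ of length at most $n$. A faithful grammar with $\mathcal L(H)=L_*$ is a *congruential grammar* for $L_*$.

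The normal form is no restriction: the usual conversion preserves congruentiality and increases size and thickness only polynomially.

**Theorem 2.2.** *Algorithm 1 is deterministic and runs in time polynomial in $\|E_{\rm in}\|$. Let $G$ be a congruential grammar for $L_*$ without useless nonterminals.*

1. *If $E_{\rm in}$ covers $G$, then the output generates every string in $L_*$.*
2. *There is a set $E_0\subseteq L_*$, with $\|E_0\|$ bounded by a fixed polynomial in $|G|$ and $\tau(G)$, such that the output is a congruential grammar for $L_*$ whenever $E_0\subseteq E_{\rm in}\subseteq L_*$.*

In the terms of [5], part 2 gives precision and recall exactly 1 under all distributions. The learner is told neither $|G|$, nor $\tau(G)$, nor which seeds belong to $E_0$. Dependence on thickness is unavoidable, as the languages $\{a^{2^n}\}$ show.

## 3. Overview

**Candidates.** Let $F$ be a finite set of nonempty strings, closed under taking nonempty substrings, and let $T$ be a finite set of contexts. Partition $F$ by placing two strings in the same class when no context in $T$ separates them. Following Clark [7], let $\mathrm{Gram}(F,T)$ be the grammar whose nonterminals are the classes $[x]$, with productions

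$$[xy]\to[x][y]\quad(x,y,xy\in F),\qquad [\sigma]\to\sigma\quad(\sigma\in F\cap\Sigma).$$

Its start symbols are the classes $[x]$ with $x\in F\cap L_*$. Each $x\in F$ is a phrase of $[x]$. Hence, if $F\subseteq\mathrm{Sub}(E)$, the grammar has thickness at most $\|E\|$ and size at most $\|E\|^3$.

**Checks.** We call $T$ *exact on $F$* if it separates every noncongruent pair in $F$. In that case the grammar does not depend on $T$, and we write it as $\mathrm{Gram}(F)$.

**Proposition 3.1.**

1. *$\mathrm{Gram}(F)$ is faithful.*
2. *Let $G$ be a congruential grammar for $L_*$, and take any parse trees of $G$ with yields in $F$. For every $T$, the grammar $\mathrm{Gram}(F,T)$ generates all strings that $G$ generates using only the productions in these trees.*

The proof is in Appendix A. Given covering seeds, it therefore suffices to find checks that are exact on $\mathrm{Sub}(E_{\rm in})$. Algorithm 1 does so in two phases. The procedure Separate and the polynomial $q$ are defined in Section 4.1, and $F_{\le\ell}$ denotes the strings in $F$ of length at most $\ell$.

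**Algorithm 1.**

```
Learn(E_in):
    N ← ‖E_in‖;  F ← Sub(E_in)
    T0 ← {(u,v) : uxv ∈ E_in for some nonempty x}

    // Phase one
    D ← ∅;  H ← the empty grammar;  Drafts ← ∅
    while some seed is not generated by H:
        add the least such seed to D
        H ← Gram(Sub(D), T0);  add H to Drafts
    T1 ← T0 ∪ Checks(Drafts)

    // Phase two
    T2 ← T1 ∪ Checks({Gram(F≤ℓ, T1) : 1 ≤ ℓ ≤ N})
    return Gram(F, T2)

Checks(Grammars):
    return all contexts produced by Separate(H, x, y, m)
    for H ∈ Grammars,  x, y ∈ F,  0 ≤ m ≤ q(N)
```

Many of the intermediate grammars may be wrong. This does no harm, because they only propose contexts. The oracle decides what each context separates.

## 4. Phase One: Short Substrings

### 4.1 Check Construction

Fix a grammar $H$. A *redex* is a string $h_Yh_Z\ne h_X$ for a production $X\to YZ$, or a letter $\sigma\ne h_X$ for a production $X\to\sigma$. A string is *reduced* if it has no redex as a substring. Restricting attention to reduced contexts is an idea of Kanazawa and Kappé [17], who build on Autebert and Boasson [4].

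A *deterministic two-tape automaton* has two one-way tapes with endmarkers, and its state determines which tape it reads next. We present a context $(u,v)$ to it by writing $u$ backwards on the first tape and $v$ on the second.

**Proposition 4.1.** *Given $H$ and a nonempty string $x$, one can construct, in time polynomial in $|H|+\tau(H)+|x|$, a deterministic two-tape automaton $M_x$ that accepts only pairs of reduced strings and has the following property. If $H$ is faithful and complete up to $n\le\infty$, then for all reduced $u,v$ with $|uxv|\le n$,*

$$M_x\text{ accepts }(u,v)\iff uxv\in L_*.$$

The case of finite $n$ is the one that makes bootstrapping possible. There, $H$ need not be congruential for its own language, and it may miss long valid inputs.

**Proposition 4.2.** *There is a nondecreasing polynomial $p$ with the following property. If $G$ is a congruential grammar for $L_*$, then any nonempty $x\not\equiv y$ are separated by a context of length at most $p(|G|+\tau(G)+|x|+|y|)$.*

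**Proposition 4.3.** *There is a procedure $\mathrm{Separate}(H,x,y,m)$ that runs in time polynomial in $|H|+\tau(H)+|x|+|y|+m$ and returns at most one context, of length at most $m$. Suppose that $H$ is faithful and complete up to $m+\max(|x|,|y|)$. If some context of length at most $m$ separates $x$ and $y$, then the procedure returns a context that separates them.*

These propositions are proved in Appendices B.1 and B.2. We set $q(N)=p(N^3+3N)$.

### 4.2 Candidate Ordering

Phase one always takes the least seed that the current draft misses. If the seeds contain the least *valid input* that the draft misses, then no additional seed can displace it. We arrange for this to happen until the draft is complete up to a suitable length.

**Proposition 4.4.** *Let $E_{\rm cov}\subseteq L_*$ cover a congruential grammar for $L_*$, and let $N_0=\|E_{\rm cov}\|$. There is a set $E_0$, with $E_{\rm cov}\subseteq E_0\subseteq L_*$ and $\|E_0\|$ polynomial in $N_0$, such that $T_1$ is exact on $F_{\le N_0}$ whenever $E_0\subseteq E_{\rm in}\subseteq L_*$.*

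The proof is in Appendix B.3. The conclusion applies to the short substrings of all seeds, including those outside $E_0$.

The length cutoff is what keeps $E_0$ small. Without it, each counterexample would enlarge the draft, and a larger draft could require a longer next counterexample.

## 5. Phase Two: All Substrings

### 5.1 Candidates and Checks

After phase one, $\mathrm{Gram}(F_{\le N_0},T_1)$ already generates $L_*$, but the learner does not know $N_0$. Phase two collects checks from every threshold and so never has to select one.

**Proposition 5.1.** *With $E_0$ as in Proposition 4.4 and $E_0\subseteq E_{\rm in}\subseteq L_*$, the set $T_2$ is exact on $F$.*

Appendix C proves this proposition and deduces Theorem 2.2.

### 5.2 Learning Matching Parentheses Grammars

A *generalized matching parentheses grammar* [5] has start symbol $S_1$ and productions

$$S_i\to\big(R_i\,(S_{i_1}+\dots+S_{i_{k_i}})^*\,R_i'\big)^*,$$

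where $R_i$ and $R_i'$ are regular expressions. We call $i_1,\dots,i_{k_i}$ the *children* of $i$. The *$r$-window* of a position in a string consists of its letter and the $r$ letters on either side, padded with blanks.

**Definition 5.2.** Such a grammar is *locally delimited* if there are a radius $r$, a set $I$ of indices meeting every cycle of the child relation, and a classification of $r$-windows as calls, returns or neither, such that in every derivation:

- for $i\in I$, each match of $R_i$ contains exactly one call;
- for $i\in I$, each match of $R_i'$ contains exactly one return;
- there are no other calls or returns.

Different nonterminals may share parentheses, and the grammar may be ambiguous. For the XML-like running example of [5], take $r=1$. A call is a `<` not followed by `/`, and a return is a `/`. The same classification handles `<a/>`, the construct used in [5, §7] to illustrate the failure of greedy search.

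**Proposition 5.3.** *After removal of $\epsilon$, the following languages have congruential grammars, so Theorem 2.2 applies to them:*

1. *languages of locally delimited generalized matching parentheses grammars;*
2. *well-matched visibly pushdown languages, including all regular languages;*
3. *context-free word problems of groups.*

The proof is in Appendix D. The learner is not given $r$ or the classification. Part 3 includes $S\to(aSa+bSb)^*$, in which each letter both opens and closes.

Part 2 includes $\{a^nb^n:n\ge1\}$, which GLADE cannot represent. Every cycle in one of its grammars passes through a repetition nonterminal, so every infinite language it produces contains a set $uy^*v$ with $y\ne\epsilon$.

### 5.3 Computational Complexity

Let $N=\|E_{\rm in}\|$. The sets $F$ and $T_0$ have at most $N^2$ elements. Since $\mathrm{Gram}(\mathrm{Sub}(D),T_0)$ generates $D$, the loop runs at most $N$ times. There are therefore $O(N^5q(N))$ calls to Separate, each on polynomial-size arguments, and all queries have polynomial length. These bounds hold for every oracle.

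## 6. Extensions

The theorem also applies after known preprocessing. Let $\lambda$ be a polynomial-time map on strings, and let $\pi$ be a homomorphism with $\pi(\lambda(w))=w$. A string $z$ lies in $\lambda(L_*)$ exactly when $z=\lambda(\pi(z))$ and $\pi(z)\in L_*$. We can therefore run Algorithm 1 on $\lambda(E_{\rm in})$ and apply $\pi$ to its output. Only $\lambda(L_*)$ has to be congruential.

For example, $\lambda$ may mark the characters inside string literals, so that quoted brackets are distinguished from real ones. It may also add a start marker. The left-linear grammar of a DFA is then congruential, so the seed bound for a regular language is polynomial in the size of its DFA.

## 7. Discussion

**Covering seeds.** Coverage gives full recall, but it cannot replace $E_0$ in part 2 of Theorem 2.2.

**Proposition 7.1.** *For each $n\ge3$ there are a seed set of total length $O(n^3)$ and a family of targets with the following properties. Each target has a generalized matching parentheses grammar (up to $\epsilon$) and a congruential grammar, both of size $O(n^2)$, and the seeds cover the latter. Any deterministic algorithm that learns every target exactly from these seeds takes time $2^{\Omega(n)}$.*

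**Unrestricted parentheses.** We do not learn every generalized matching parentheses grammar, and no algorithm can do so with a guarantee of our form.

**Proposition 7.2.** *There is no polynomial-time algorithm and computable function $b$ such that every generalized matching parentheses grammar $C$ has a seed set of total length at most $b(|C|)$ on all of whose valid supersets the algorithm is exact.*

Both proofs are in Appendix E.

**Limitations.** We prove that $E_0$ exists, but we do not compute it efficiently from $G$. The bounds refer to a congruential grammar, which can be much larger than a matching parentheses grammar for the same language. The polynomials have high degree, and we make no claim about practical performance.

## 8. Related Work

**Mining input formats.** Arvada [18] and later tools such as TreeVada [1] search richer spaces than GLADE, still using heuristic checks. V-Star [16] proves exact learning of visibly pushdown languages with unknown, uniquely paired call and return symbols. Its guarantee uses equivalence queries as well as seeds. Theorem 2.2 needs neither equivalence queries nor unique pairing.

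**Learning from seeds and membership queries.** The algorithms in [3, 20, 21] need only covering seeds, and each concerns a deterministic class. We do not claim to subsume simple deterministic languages. Proposition 7.1 shows that the full congruential class requires more than coverage.

**Distributional learning.** The closest learning result is Clark's [7], whose class and candidate grammars we use. Distributional learners with membership queries, such as [22], identify larger classes in the limit. They wait for later data to refute the incorrect rules that earlier data introduced. Substitutable languages [8] and their typed generalizations [19] have characteristic sets of positive examples, because a shared context there implies congruence for strings of the same type.

Robustness to supersets is the standard requirement on characteristic samples [10, 13]; see [9] for the role of thickness. Supplying least counterexamples in the sample is also a standard device [13]. Our main addition is to stop that simulation at a length bound and to use the incomplete grammar to compute checks for substrings that the sample could not anticipate.

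**Decision problems.** Kanazawa and Kappé [17] proved that congruence is decidable for congruential grammars. Their automaton stores arbitrary buffers as long as a redex, and it requires a grammar for the whole language. Ours replaces buffers by polynomially many representatives, and it requires completeness only up to a given length.

## 9. Conclusion

Seeds and membership queries suffice to learn every congruential language exactly, in polynomial time and from data polynomial in grammar size and thickness. It remains open whether suitable seeds can be computed efficiently from the grammar.

## A. Properties of Candidates

We prove Proposition 3.1.

*Part 1.* Each nonterminal of $\mathrm{Gram}(F)$ is a congruence class restricted to $F$. Since $\equiv$ respects concatenation, induction on parse trees shows that every phrase of $[x]$ is congruent to $x$. If $x\in L_*$, then every such phrase lies in $L_*$.

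*Part 2.* Let $A$ occur in the given trees. The yields of the nodes labelled $A$ lie in $F$ and are congruent, so they belong to a single class $\varphi(A)$. If a node uses $A\to BC$ and its children yield $y$ and $z$, then $[yz]\to[y][z]$ is the production $\varphi(A)\to\varphi(B)\varphi(C)$. Terminal productions are preserved in the same way. If $A$ is a start symbol, its phrases lie in $L_*$, so $\varphi(A)$ is a start symbol. Thus $\varphi$ maps every parse tree built from these productions to a parse tree of $\mathrm{Gram}(F,T)$ with the same yield. ∎

## B. Properties of Phase One

### B.1 Proof of Proposition 4.1

The strings $h_X$ can be computed by dynamic programming in time polynomial in $|H|+\tau(H)$. Substrings of reduced strings are reduced. We use three further facts.

- **(R1)** A reduced phrase of $X$ equals $h_X$. If its parse begins with $X\to YZ$, then by induction it equals $h_Yh_Z$. It is not a redex, so it equals $h_X$. The terminal case is the same.
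- **(R2)** If $H$ is faithful, every string is congruent to a reduced string that is no longer. Replacing a redex by the corresponding $h_X$ preserves the congruence class and decreases the string in the length-lexicographic order.
- **(R3)** The reduced strings, and likewise their reversals, are recognized by a complete DFA with $O(|H|\tau(H))$ states. This is the string-matching automaton [6] for the redexes.

The tape alphabet is the set of terminals of $H$. Rejecting all other letters is correct up to length $n$, by completeness.

**Lemma B.1.** *For each nonempty string $c$ one can construct, in polynomial time, an NFA $A_c$ that reads strings from right to left and has the properties below. Call $\alpha$* left-live *for $c$ if it reaches some state of $A_c$, and let $\alpha_s$ be a shortest string reaching state $s$.*

1. *The empty string is left-live, and so is every suffix of a left-live string.*
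2. *If $\alpha$ is reduced and $\alpha c'$ is a phrase for some nonempty prefix $c'$ of $c$, then $\alpha$ is left-live.*
3. *If $\alpha$ reaches $s$ and $u\alpha$ is reduced, then $u\alpha_s$ is reduced.*
4. *If $\alpha$ reaches $s$ and $H$ is faithful, then $\alpha c\equiv\alpha_sc$.*

*Proof.* Write $c=c_1\cdots c_k$. Take a start state and states $(X,i)$ for each nonterminal $X$ and $1\le i\le k$. Add an $\epsilon$-move from the start state to $(X,1)$ whenever $X\to c_1$ is a production. For each production $X\to YZ$ and each $i$, add:

- a path from $(Z,i)$ to $(X,i)$, through fresh states, that reads $h_Y$ from right to left;
- an $\epsilon$-move from $(Y,i)$ to $(X,j)$ whenever $c_{i+1}\cdots c_j$ is a phrase of $Z$.

Let $A_c$ be the product of this NFA with the complete DFA for reversals from (R3). Property 1 is immediate. Property 3 holds because $\alpha$ and $\alpha_s$ lead that DFA to the same state.

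For property 2, climb a parse tree of $\alpha c'$ from the leaf $c_1$ to the root. Each left sibling met on the way lies within $\alpha$, so by (R1) its yield is $h_Y$, where $Y$ is its label. Each right sibling lies within $c'$. The climb is therefore a run that reads $\alpha$.

For property 4, induction on runs shows that if $\alpha$ reaches $(X,i)$, then $\alpha c_1\cdots c_i$ is a phrase of $X$. Faithfulness then gives

$$\alpha c\equiv h_Xc_{i+1}\cdots c_k.$$

A string reaching a fresh state consists of a fixed suffix of some $h_Y$ followed by a string reaching a fixed $(Z,i)$. Only $\epsilon$ reaches the start state. In every case, the state determines the congruence class of $\alpha c$. ∎

The mirror construction defines *right-live* strings and their representatives.

**The automaton.** The machine stores a *center* $c$ and two *buffers* $b,b'$. Initially $c=x$ and $b=b'=\epsilon$. Let $\bar u$ be the unread part of $u$ followed by $b$, and let $\bar v$ be $b'$ followed by the unread part of $v$. The machine repeats the following round, resolving all choices in a fixed order.

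1. While the first endmarker has not been read and $b$ is left-live for $c$: choose a state $s$ of $A_c$ reached by $b$, replace $b$ by $\alpha_s$, and read one symbol from the first tape. If that symbol is a letter, prepend it to $b$.
2. Perform the mirror operation with $b'$ and the second tape.
3. If $b=b'=\epsilon$, halt, and accept exactly when $c\in\mathcal L(H)$.
4. Choose a suffix $\alpha$ of $b$, a prefix $\beta$ of $b'$ and a nonterminal $X$ such that $\alpha\beta\ne\epsilon$ and $\alpha c\beta$ is a phrase of $X$. Reject if there is no such choice. Otherwise remove $\alpha$ and $\beta$ from the buffers and set $c=h_X$.

**Size.** The center is always $x$ or some $h_X$. The left buffer is always a substring of $\sigma\alpha_s$ for some letter $\sigma$ and some state $s$ of the NFA of some center. The right buffer is symmetric. Each $\alpha_s$ is shorter than the number of states of its NFA. There are thus polynomially many configurations, and each step can be computed in polynomial time.

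A round that neither reads a symbol nor halts shortens the buffers. Moves that read nothing therefore cannot loop, and they can be eliminated. We obtain $M_x$ by taking the product with the DFAs from (R3), so that only reduced pairs are accepted. None of this requires $H$ to be faithful.

**Correctness.** Suppose that $H$ is faithful and complete up to $n$, that $u$ and $v$ are reduced, and that $|uxv|\le n$. The machine maintains the invariant

$$\bar u,\bar v\text{ are reduced},\qquad \bar uc\bar v\equiv uxv,\qquad |\bar uc\bar v|\le n.$$

Steps 1 and 2 preserve it by properties 3 and 4 of Lemma B.1, together with $|\alpha_s|\le|b|$. Step 4 preserves it because $h_X\equiv\alpha c\beta$ and $|h_X|\le|\alpha c\beta|$.

After step 1, every left-live suffix of $\bar u$ is a suffix of $b$. Indeed, either the tape is exhausted and $\bar u=b$, or $b$ is not left-live, in which case no longer suffix is left-live either. The mirror statement holds after step 2.

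Since $\epsilon$ is live, the machine halts in step 3 only when both tapes are exhausted. Then $c\equiv uxv$ and $|c|\le n$, so its answer is correct.

It remains to show that step 4 does not reject when $uxv\in L_*$. In that case the invariant and completeness give a parse tree of $\bar uc\bar v$ in $H$, and $\bar u\bar v\ne\epsilon$. Take the lowest node whose span properly contains the span of the center. Write its yield as $\alpha c\beta$, so that $\alpha\beta\ne\epsilon$. There are two cases.

- The boundary between its children lies strictly inside $c$. The children then yield $\alpha c'$ and $c''\beta$ with $c'$ and $c''$ nonempty. By property 2, $\alpha$ is left-live and $\beta$ is right-live.
- The center lies within one child. By the choice of the node, that child yields exactly $c$. The node then yields $\alpha c$ with $\beta=\epsilon$, or $c\beta$ with $\alpha=\epsilon$. Properties 1 and 2 again show that both strings are live.

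Hence $\alpha$ and $\beta$ lie in the buffers, and step 4 has a choice. Whichever choice it makes preserves the invariant. ∎

### B.2 Proofs of Propositions 4.2 and 4.3

We use two published results about deterministic two-tape automata.

- If two such automata with $s$ states in total are inequivalent, they differ on a pair of total length less than $s$ (Harju and Karhumäki [14]; see also [15, Theorem 2]).
- Their equivalence is decidable in deterministic polynomial time (Friedman and Greibach [11]).

*Proposition 4.2.* Build $M_x$ and $M_y$ from $G$. By (R2), some pair of reduced strings separates $x$ and $y$. By Proposition 4.1 with $n=\infty$, the two automata differ exactly on the reduced separating contexts. The first result gives one that is shorter than their total number of states, and this number is polynomial. ∎

*Proposition 4.3.* Build $M_x$ and $M_y$ from $H$, and use a counter to restrict both to contexts of length at most $m$. If the restricted automata are equivalent, return nothing.

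Otherwise find a pair on which they differ, one symbol at a time. Restrict both automata to inputs whose tapes begin with given prefixes, and extend a prefix by a letter or an endmarker that keeps them inequivalent. Such a restriction is a product with two small DFAs. At most $m+2$ extensions are needed, each with one equivalence test per tape symbol. Return the resulting pair.

Under the hypotheses of the proposition, the restricted automata differ exactly on the reduced separating contexts of length at most $m$. By (R2), such a context exists whenever any separating context of length at most $m$ exists. ∎

### B.3 Proof of Proposition 4.4

Let $G_0=\mathrm{Gram}(\mathrm{Sub}(E_{\rm cov}))$. By Proposition 3.1, it is a congruential grammar for $L_*$, with $|G_0|\le N_0^3$ and $\tau(G_0)\le N_0$. Put

$$m_0=q(N_0),\qquad n=m_0+N_0.$$

By Proposition 4.2, any two noncongruent nonempty strings of length at most $N_0$ are separated by a context of length at most $m_0$.

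**The seeds.** Let $H_0$ be the empty grammar. As long as $H_i$ is not complete up to $n$, let $e_{i+1}$ be the least string in $L_*\setminus\mathcal L(H_i)$, and put

$$H_{i+1}=\mathrm{Gram}(\mathrm{Sub}(\{e_1,\dots,e_{i+1}\})).$$

Each $e_i$ has length at most $n$. Fix a parse tree of each $e_i$ in $G_0$. By Proposition 3.1(2), the tree of $e_{i+1}$ uses a production absent from all the earlier trees. The sequence therefore stops at some $t$ with $1\le t\le N_0^3$. The grammar $H_t$ is faithful and complete up to $n$.

For each pair $x\not\equiv y$ in $\mathrm{Sub}(\{e_1,\dots,e_t\})$, use Proposition 4.2 to choose a separating context $(u,v)$ of length at most $p(N_0^3+N_0+2n)$. Put whichever of $uxv$ and $uyv$ is valid into a set $E_{\rm sep}$. There are at most $(tn^2)^2$ such pairs. Hence

$$E_0=E_{\rm cov}\cup\{e_1,\dots,e_t\}\cup E_{\rm sep}$$

has total length polynomial in $N_0$.

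**The run.** Let $E_0\subseteq E_{\rm in}\subseteq L_*$. Since $E_{\rm sep}\subseteq E_{\rm in}$, the set $T_0$ is exact on $\mathrm{Sub}(\{e_1,\dots,e_t\})$.

Suppose the loop has selected $e_1,\dots,e_i$, with $i<t$. Its current grammar is then $H_i$. The string $e_{i+1}$ is a seed, and it is the least valid input that $H_i$ misses. All seeds are valid, so the loop selects $e_{i+1}$ next. By induction, $H_t$ is one of the drafts.

Now let $x\not\equiv y$ be any two strings in $F_{\le N_0}$. Some context of length at most $m_0$ separates them, and $H_t$ is complete up to $m_0+N_0$. Since $m_0\le q(N)$, the algorithm calls $\mathrm{Separate}(H_t,x,y,m_0)$. By Proposition 4.3, this call adds a separating context to $T_1$. ∎

## C. Properties of Phase Two

*Proposition 5.1.* By Proposition 4.4, $T_1$ is exact on $F_{\le N_0}$, and this set contains $\mathrm{Sub}(E_{\rm cov})$. By Proposition 3.1, $H^*=\mathrm{Gram}(F_{\le N_0},T_1)$ is a congruential grammar for $L_*$. It is one of the grammars used in phase two.

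Let $x\not\equiv y$ lie in $F$. Proposition 4.2, applied to $H^*$, gives a separating context of length at most $q(N)$. Since $H^*$ is complete at every length, $\mathrm{Separate}(H^*,x,y,q(N))$ returns a separating context. ∎

*Theorem 2.2.* The time bound was shown in Section 5.3, and part 1 follows from Proposition 3.1(2).

For part 2, reach each production of $G$ by a shortest path from a start symbol, and complete the parse tree with least phrases. This gives a covering set $E_{\rm cov}$ with

$$\|E_{\rm cov}\|\le|G|\,(|G|+1)\,\tau(G).$$

Take $E_0$ from Proposition 4.4. By Proposition 5.1, the output is $\mathrm{Gram}(F)$. By Proposition 3.1, it is faithful and generates $L_*$. ∎

## D. Expressiveness

We prove Proposition 5.3. It suffices to find a grammar whose phrases fall into finitely many congruence classes. Splitting each nonterminal by class then gives a congruential grammar, because the classes of two strings determine the class of their concatenation.

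*Parts 1 and 2.* Let $W$ be the set of $r$-window sequences of valid inputs. In part 2 take $r=0$, so that $W$ is a well-matched visibly pushdown language by assumption.

The same is true of $W$ in part 1. A nondeterministic visibly pushdown automaton checks that the windows are consistent and guesses a derivation of their central letters. Its control holds the state of an NFA for the current parenthesis, together with the chain of open nonterminals since the last unmatched call. The chain has bounded length because $I$ meets every cycle. The automaton pushes the chain at the call in $R_i$ and restores it at the return in $R_i'$.

Visibly pushdown automata can be determinized [2], so fix a deterministic one for $W$. The standard grammar for $W$ has a nonterminal for the well-matched strings leading from each state to each state. In Chomsky normal form, each of its phrases has at most one unmatched call or return. Remove useless nonterminals and project each window to its central letter. The result is a grammar for $L_*$.

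Let $y$ be a phrase of this grammar with $|y|>2r$. Let $y^\circ$ be the sequence of windows at positions $r+1,\dots,|y|-r$ of $y$. It depends only on $y$. It has at most $2r+1$ unmatched symbols, because it is obtained by deleting $2r$ end symbols from a phrase of the grammar for $W$. Reading $y^\circ$, the automaton removes at most $2r+1$ old stack symbols and leaves at most $2r+1$ new ones. So only finitely many actions on configurations arise in this way.

In the window sequence of $uyv$, the part before $y^\circ$ depends only on $u$ and the first $2r$ letters of $y$. The part after it depends only on $v$ and the last $2r$ letters of $y$. Phrases that agree in these letters and in their action are therefore congruent. There are finitely many shorter phrases, so the number of classes is finite.

*Part 3.* Take any grammar for the language without useless nonterminals. Two phrases $y,y'$ of one nonterminal have a common context $(u,v)$ in which both $uyv$ and $uy'v$ represent the identity. They therefore represent the same group element and are congruent. ∎

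## E. Lower Bounds

### E.1 Proof of Proposition 7.1

Let $B=\{0_1,1_1\}\cdots\{0_n,1_n\}$. For each $w\in B$ with at least three ones, put $L_w=(B\setminus\{w\})^+$. Write $\bar w_j$ for the other letter with index $j$.

The set $B\setminus\{w\}$ is the union over $j$ of the strings in $B$ that contain $\bar w_j$. It thus has a regular expression $R_1$ of size $O(n^2)$. Taking $R_1'=\epsilon$ and no children gives a generalized matching parentheses grammar for $L_w\cup\{\epsilon\}$.

For the congruential grammar, take start symbol $X_{1,n}$ and productions

$$X_{j,j}\to\bar w_j,\qquad X_{j,k}\to\sigma_jX_{j+1,k}\mid X_{j,k-1}\sigma_k,\qquad X_{1,n}\to X_{1,n}X_{1,n}.$$

Here $j<k$, each $\sigma_i$ ranges over $\{0_i,1_i\}$, and letters receive their own nonterminals as usual.

For $(j,k)\ne(1,n)$, the phrases of $X_{j,k}$ are the strings on positions $j,\dots,k$ that differ from $w$ there. The indices force alignment with blocks, so these phrases are congruent. The phrases of $X_{1,n}$ are the strings of $L_w$, which are congruent for the same reason.

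Let the seeds be the strings in $B$ with at most two ones, together with the all-zero block written twice. They are valid for every $L_w$. Each production other than the last can be exercised by fixing at most two positions and setting the rest to zero, so the seeds cover the grammar.

Answer every query as if the target were $B^+$. An answer is wrong for $L_w$ only if the query contains $w$ as a block. There are $2^n-O(n^2)$ targets, so at least two remain consistent until the queries contain that many blocks in total. ∎

### E.2 Proof of Proposition 7.2

Griffiths [12] proved that equivalence is undecidable for nondeterministic finite transducers in which every transition reads one letter and writes a nonempty string. We first reduce this problem to equivalence of generalized matching parentheses grammars.

Take such a transducer, with disjoint input and output alphabets $\Gamma$ and $\Delta$, and take new letters $\diamond$ and $\#$. Let $J$ be the regular set of strings over $\Gamma\cup\Delta\cup\{\diamond\}$ that contain a substring in

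$$\Gamma\Delta\;\cup\;\Delta\Gamma\;\cup\;\Delta\{\diamond\}\;\cup\;\{\diamond\}\Gamma\;\cup\;\{\diamond\diamond\}.$$

Use the following nonterminals.

- $S_J$ and $S_\diamond$ have no children. Their parentheses are $(J,\epsilon)$ and $(\diamond,\epsilon)$.
- For a transition $\theta$ that reads $a$, writes $y$ and enters state $s$, the nonterminal $S_\theta$ has parentheses $(a,y^{\rm rev})$. Its children are the transitions leaving $s$, together with $S_\diamond$ if $s$ is accepting.
- The start symbol has parentheses $(\epsilon,\#)$. Its children are $S_J$ and the transitions leaving the initial state.

Consider a nonempty block before a $\#$ that is not in $J$. Its derivation contains no match of $J$. Two adjacent sibling matches would create a forbidden substring, and so would a transition with nothing between its parentheses. The derivation is therefore a single chain ending in $\diamond$. It follows that the grammar generates

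$$\big((\{\epsilon\}\cup J\cup\{x\diamond y^{\rm rev}:x\ne\epsilon,\ x\text{ can be transduced to }y\})\,\#\big)^*.$$

No string $x\diamond y^{\rm rev}$ lies in $J$. Two such grammars are thus equivalent exactly when their transducers agree on nonempty inputs. Agreement on the empty input is decidable, so equivalence of the grammars is undecidable.

We finish with the standard argument about characteristic samples [10]. Suppose the algorithm and the function $b$ exist, and let $\rho$ be a nondecreasing polynomial bound on its running time. Given grammars $C$ and $C'$, put $s=b(|C|)+b(|C'|)$.

Suppose $C$ and $C'$ agree on all strings of length at most $\max(s,\rho(s))$. The union of their two seed sets is then valid for both. On this union, the algorithm receives the same answers from both oracles and must be exact for both, so $\mathcal L(C)=\mathcal L(C')$. A finite test would therefore decide equivalence, a contradiction. ∎
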